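# Negative Self-Weights Speed Up Quantized Consensus on Symmetric Star Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the choice of weights for consensus averaging with probabilistic quantization on a symmetric star with $n$ tails of fixed length $m\ge3$. The quantizer does not saturate, and the cost is the number of iterations until all nodes agree exactly. From independent fair bits, every nonnegative weight matrix needs $\Omega(n^2)$ expected iterations, and the weights that are optimal without quantization need more than any fixed power of $n$. For every $\gamma>0$ and all large $n$ we give explicit symmetric weights that need only $O(n^{5/3+\gamma})$ expected iterations, from every initial state of polynomially bounded range. Their only negative entries are small self-weights on fewer than $n^{1/3}$ tails.**

## I. INTRODUCTION

In distributed averaging, each node repeatedly replaces its state by a weighted sum of its own state and those of its neighbors. With exact arithmetic the asymptotic rate is set by the Second Largest Eigenvalue Modulus (SLEM) of the weight matrix, and minimizing SLEM is a semidefinite program [2].

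Jafarizadeh and Jamalipour [1] solved this program in closed form for the symmetric star, which consists of $n$ paths of length $m$ joined at a central node. They also simulated their weights under the probabilistic quantizer of [3], on a star with $n=3$ and $m=2$, and concluded that the advantage over the usual weighting methods survives quantization. This raises the question of how far the weights of a star can be improved when the quantized consensus time is itself the objective.

We show that for fixed $m\ge3$ and large $n$ the improvement is substantial. From random binary data, the weights of [1] need superpolynomial time. Nonnegative weights, including the Metropolis and maximum degree weights, turn the algorithm into a voter model and need $\Omega(n^2)$ iterations. Our main result is that this quadratic barrier can be broken. Suitable signed weights bring the exponent arbitrarily close to $5/3$, with no change to the network or the algorithm.

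The idea is to use rounding noise as a resource. At consensus the sum of the states is a multiple of the number of nodes, and only rounding errors can move this sum. We tune a few tails so that each has an eigenvalue very close to $-1$. These tails oscillate with large amplitude and produce extra rounding errors. The difficulty is to make the oscillations die out just when the sum reaches its target. With our weights, the sum and the total amplitude together behave like a planar Brownian motion. Such a motion reaches a small disc before leaving a large one with a probability that decays more slowly than any power of the ratio of the radii.

Section II discusses earlier work and Section III describes the model. Section IV states the results. Section V proves the upper bound, Section VI proves the lower bounds for the other weighting methods, and Section VII concludes.

## II. RELATED WORK

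Xiao and Boyd [2] formulated the fastest averaging problem and observed that optimal weights can be negative. Symmetry reduction for such problems is developed in [4], and stars are solved in [1], [5]. These works optimize the spectrum.

Aysal, Coates and Rabbat [3] introduced the quantized iteration studied here and showed that it reaches an unbiased consensus. Convergence times of other quantized protocols are bounded in [6]–[9]. In those protocols the states move toward one another. With two levels and nonnegative weights, the iteration of [3] is the synchronous voter model [11]. Our Theorem 2 is an application of its classical duality with coalescing random walks [10].

The closest recent work is that of Kim and Park [12] on gradient descent with stochastic rounding. They show that the spectrum does not determine the time to hit the minimizer, and that for Hessians with a random eigenbasis the rounding noise can sustain itself for exponentially long. Our Theorem 3 is an effect of the same kind, with a different proof. We know of no earlier example in which signed weights make the iteration of [3] polynomially faster than all nonnegative weights on the same graph.

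The use of a small negative power of the distance as a Lyapunov function is standard for random walks without drift [13].

## III. QUANTIZED CONSENSUS AVERAGING ALGORITHM

The symmetric star of order $(m,n)$ has $N=nm+1$ nodes. In each tail the nodes and edges are numbered $1,\dots,m$ from the center outward. A weight matrix $W$ is symmetric, satisfies $W\mathbf 1=\mathbf 1$, and vanishes off the diagonal except on edges. It is therefore determined by its edge weights.

We take the integers as quantization levels. Starting from $x(0)\in\mathbb Z^N$, the algorithm is

$$x(t+1)=Q(Wx(t)),\qquad Q(y)=\lfloor y+U\rfloor, \tag{1}$$

with an independent uniform $U\in[0,1)$ for every node and step. The *consensus time* $\tau$ is the first time at which all states are equal. The iteration commutes with adding an integer to all states, and

$$\mathbb EQ(y)=y,\qquad \mathbb E|Q(y)|=|y|,\qquad \operatorname{Var}Q(y)\le \operatorname{dist}(y,\mathbb Z). \tag{2}$$

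The sum $S=\mathbf 1^Tx$ is a martingale. Its one-step conditional variance $\sigma^2\le N/4$ is the sum of the rounding variances of the nodes.

Suppose that SLEM is less than one, and let $e$ be the projection onto $\mathbf 1^\perp$ of the unit vector of a node. The deviation of that node from the mean $S/N$ is $e^Tx(t)$. The rounding errors, revealed one at a time, are martingale differences bounded by one. Azuma's inequality (Appendix A) gives

$$\mathbb P\big(|e^Tx(t)-e^TW^tx(0)|\ge s\big)\le2\exp\Big(-\frac{s^2}{2\,e^T(I-W^2)^{-1}e}\Big), \tag{3}$$

where the inverse is taken on $\mathbf 1^\perp$.

## IV. MAIN RESULTS

### A. Resonant Weights

Fix $m\ge3$ and $0<\varepsilon\le1/100$, and put

$$k=\lceil n^{1/3-\varepsilon}\rceil,\qquad u=n^{-2/3-\varepsilon},\qquad v=\frac u4+n^{-4/3},\qquad w=\frac{1-ku}{n-k}. \tag{4}$$

Choose $k$ tails and call them *resonant*. Their edges get the weights $(u,\dots,u,1-v)$. The other tails are *plain*, and all their edges get weight $w$. The center has self-weight zero. The only negative entries of $W$ are the self-weights $v-u$ at node $m-1$ of the resonant tails.

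**Theorem 1.** *Let $m\ge3$ and $0<\varepsilon\le1/100$. There are $C$ and $n_0$, depending only on $m$ and $\varepsilon$, such that for $n\ge n_0$ the weights (4) have SLEM less than one and satisfy*

$$\mathbb E\tau\le C\big(n^{5/3+11\varepsilon}+n^{4/3}\log(2+L)\big)$$

*for every $x(0)\in\mathbb Z^N$ whose entries differ by at most $L$.*

### B. Nonnegative Weights

**Theorem 2.** *Let $m\ge1$ and $n\ge4$, and let the initial states be independent fair bits. Every weight matrix with nonnegative entries has $\mathbb E\tau\ge mn^2/48$.*

### C. SLEM-Optimal Weights

The weights of [1] are $2/(n+2)$ on the central edges and $1/2$ on all other edges.

**Theorem 3.** *Fix $m\ge2$ and $p>0$, and let the initial states be independent fair bits. For the weights of [1], $\mathbb P(\tau\le n^p)\to0$ as $n\to\infty$.*

Table 1. Expected consensus time from independent fair bits, for fixed $m\ge3$.

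| Weights | $\mathbb E\tau$ |
|---|---|
| SLEM-optimal [1] | superpolynomial |
| Any nonnegative matrix | $\Omega(n^2)$ |
| Resonant (4) | $O(n^{5/3+11\varepsilon})$ |

**Remark 1.** Replacing $v$ by $u$ in (4) makes $W$ nonnegative. Thus changing $k$ edge weights by less than $n^{-2/3}$ each destroys the speedup.

**Remark 2.** When $\mathbb E\tau<\infty$, optional stopping shows that the consensus value is unbiased, with mean square error at most $\mathbb E\tau/(4N)$ in units of the quantization step. For the weights (4) and polynomial $L$, this error occupies $O(\log n)$ bits. From fair bits the mean square error is at least a constant, so every weight matrix has $\mathbb E\tau=\Omega(N)$.

## V. PROOF OF MAIN RESULTS

This section proves Theorem 1. Positive constants $c,C$ depend only on $m$ and $\varepsilon$ unless a subscript shows otherwise, and $n$ is large in terms of all constants. A prime denotes the value after one step, and $\mathcal L\phi=\mathbb E[\phi'-\phi\mid x]$. We write $z$ for the state of the center and $f=ku\sim n^{-1/3-2\varepsilon}$. Note that $w\sim1/n$.

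### *Spectrum of the Weight Matrix*

Let $g\in\mathbb Z^m$ be the state of a resonant tail. The corresponding diagonal block of $W$ is $B=\Pi-u\Gamma$, where $\Pi$ swaps the last two coordinates and

$$g^T\Gamma g=g_1^2+\sum_{j=2}^{m-1}(g_{j-1}-g_j)^2-\frac vu(g_{m-1}-g_m)^2 .$$

This form is positive definite on the fixed space of $\Pi$. By first-order perturbation, $B$ has $m-1$ eigenvalues in $[1-Cu,1-cu]$. Its remaining eigenvalue is $-1+\delta$, with unit eigenvector $a$, where

$$\delta=2v-\frac u2+O(u^2)\sim2n^{-4/3},\qquad a=\frac{e_{m-1}-e_m}{\sqrt2}+O(u).$$

Define

$$A=a^Tg,\qquad r=\|g-Aa\|,\qquad \rho=\|g\|.$$

A subscript $i$ on these quantities refers to the $i$-th resonant tail, and $\hat r=\sum_i r_i$.

Call a state *regular* if the center is within $\log n$ of $S/N$ and every node is within $\rho_*=n^{2/3}\log n$ of $S/N$.

**Lemma 1.** *SLEM is at most $1-\delta/4$. At each time $t\ge t_0=\lceil C\delta^{-1}\log(n+L)\rceil$, the range of the state is at most $n^3$, and the state is regular with probability at least $1-e^{-c\log^2n}$.*

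*Proof.* In $x^T(I+W)x$, the center contributes $z^2$. The block of a plain tail contributes at least $2-o(1)$ times the squared norm of that tail. The block of a resonant tail contributes at least $\delta A^2+(2-o(1))r^2$. The cross terms satisfy

$$2w|z\,x_{i,1}|\le w^2z^2+x_{i,1}^2,\qquad 2u|z\,g_1|\le r^2+Cu^2(z^2+A^2),$$

because $|g_1|\le r+Cu|A|$. Since $u^2=o(\delta)$ and $nw^2+ku^2=o(1)$,

$$x^T(I+W)x\ge z^2/2+\delta\|x\|^2/4 .$$

All edge weights are at least $w$. Hence, for $x\perp\mathbf 1$,

$$x^T(I-W)x\ge\frac w{m^2}\|x-z\mathbf 1\|^2=\frac w{m^2}\big(\|x\|^2+Nz^2\big).$$

These inequalities bound SLEM. As $(I-W^2)^{-1}$ is the average of $(I+W)^{-1}$ and $(I-W)^{-1}$, they also show that $e^T(I-W^2)^{-1}e$ is at most $C$ for the center and at most $C/\delta$ for every node. Now (3) gives regularity. Finally, for $t\ge t_0$ we always have $\|x-(S/N)\mathbf 1\|\le1+C\sqrt N/\delta$. ∎

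In Lemmas 2 and 3 and the discussion around them, the current state is regular and $|S|\le N$. Thus $|z|\le2\log n$ and $u\rho=o(1)$. The integers $g_1$ and $\mathbf 1^Tg$ have modulus at most $Cr+o(1)$, so

$$|g_1|+|\mathbf 1^Tg|\le Cr. \tag{5}$$

### *Potential of a Resonant Tail*

Put $g_0=z$. Before rounding, the new state of the tail is $\Pi g+d$, where

$$\begin{aligned}d_j&=u(g_{j-1}-2g_j+g_{j+1})\qquad(1\le j\le m-2),\\ d_{m-1}&=u(g_{m-2}-g_{m-1})+v(g_{m-1}-g_m),\\ d_m&=-v(g_{m-1}-g_m).\end{aligned} \tag{6}$$

All $d_j$ are $o(1)$. So the last two states are swapped, and then each node $j$ independently *jumps* by $\operatorname{sign}d_j$ with probability $|d_j|$. Let $\sigma_g^2$ be the sum of the rounding variances in the tail. We use three consequences of (6).

**(F1)** We have $\sigma_g^2\le Cu(\rho+|z|)$, and the rounding variance at node $m$ is at least $cu|g_{m-1}-g_m|$.

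**(F2)** Put $\alpha=|A|/\sqrt2$. Up to errors $Cu(r+|z|)+o(u\rho)$, the rounding variances at nodes $m-2$, $m-1$, $m$ are $u\alpha$, $u\alpha/2$, $u\alpha/2$, and the others are zero.

**(F3)** If $z=0$ and $g\ne0$ lies in a fixed bounded set, some jump of probability at least $u/5$ reduces $\|g\|_1$.

To check (F3), replace $v$ by $u/4$. This changes $d$ by $o(u)$ and makes each $d_j$ a multiple of $u/4$. Then

$$(\Pi g)^Td=-u\sum_{j=1}^{m-2}(g_{j-1}-g_j)^2-u\Big(g_{m-2}-\frac{g_{m-1}+g_m}2\Big)^2 .$$

If this is negative, some jump points toward zero. If it vanishes, $g$ is a multiple of $e_{m-1}-e_m$, and the jump at node $m$ points toward zero.

Define $\omega=\rho^{-\varepsilon}(1+r^2/\rho)+r^4/\rho^3$ for $g\ne0$, and $\omega=0$ for $g=0$. Then

$$r+1_{\{g\ne0\}}\le C\rho^{1/2+\varepsilon}\omega. \tag{7}$$

**Lemma 2.** *There is a $C$-Lipschitz function $h$ on $\mathbb Z^m$, with $c\rho\le h\le C\rho$, such that*

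$$\mathcal Lh\le-c(\delta\rho+u\omega)+Cu|z|. \tag{8}$$

*Moreover, for every fixed $\eta>0$,*

$$\big\|\operatorname{Cov}(\mathbf 1^Tg',h(g'))-\sigma_g^2I_2\big\|\le\eta\sigma_g^2+C_\eta u\big(r+1_{\{g\ne0\}}+|z|\big), \tag{9}$$

*where $\operatorname{Cov}$ denotes the $2\times2$ conditional covariance matrix.*

*Proof.* Let

$$h_0=2(A^4+r^4)^{1/4},\qquad h_1=(A^2+\varepsilon r^2/6)^{(1-\varepsilon)/2}.$$

First take $z=0$ and $\rho$ larger than a suitable constant. We split a step into the linear move $g\mapsto Bg$ and the rounding, which is bounded and has mean zero.

The linear move lowers $h_0$ by at least $c(\delta\rho+ur^4/\rho^3)$. The Hessian of $h_0$ is $O(r^2/\rho^3)$, so by (F1) rounding adds at most $Cu(1+r^2)/\rho^2$ in expectation. By the arithmetic–geometric mean inequality,

$$\mathcal Lh_0\le-c(\delta\rho+ur^4/\rho^3)+Cu/\rho .$$

The linear move lowers $h_1$ by at least $cur^2\rho^{-1-\varepsilon}$, and rounding adds at most $Cu\rho^{-\varepsilon}$. The first term dominates when $r^2\ge C_1\rho$, for a large constant $C_1$. Otherwise $r/\rho$ is small. Then the Hessian of $h_1$, divided by $(1-\varepsilon)|A|^{-1-\varepsilon}$, is close to $-\varepsilon$ along $a$ and to $\varepsilon/6$ on $a^\perp$. By (F2), the share of the rounding variance along $a$ is close to $1/4$. Since $-\varepsilon/4+\varepsilon/8<0$, rounding now lowers $h_1$ by at least $cu\rho^{-\varepsilon}$ in expectation. In both cases

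$$\mathcal Lh_1\le-cu\rho^{-\varepsilon}(1+r^2/\rho).$$

Hence $h_0+h_1$ satisfies (8) for $z=0$ and $\|g\|_1>s_0$, where $s_0$ is a constant integer.

For $1\le\|g\|_1\le s_0$ we have $\mathcal L(h_0+h_1)\le Cu$, because the linear move increases neither function and $\mathbb E\|g'-Bg\|\le Cu$. Put $\phi=1-\theta^{\min(\|g\|_1,s_0)}$. If $\|g\|_1=s\in[1,s_0]$, then (F3) gives

$$\mathcal L\phi\le-cu(\theta^{s-1}-\theta^s)+Cu\theta^s .$$

This is at most $-cu$ for a small constant $\theta$. At all other states $\mathcal L\phi\le0$. So $h=h_0+h_1+C_2\phi$ satisfies (8) for $z=0$, if $C_2$ is large. A nonzero $z$ changes $g'$ by $u|z|$ in expected distance when the same variables $U$ are used. This proves (8).

If $\rho\le C_\eta(1+r+|z|)$, then (9) follows from (F1) and the Lipschitz property. Otherwise the gradient of $h$ near $\Pi g$ is as close as we wish to $\pm\sqrt2(e_{m-1}-e_m)$. By (F2), both variances in (9) are then $2u\alpha$ and the covariance is $\pm\sqrt2(u\alpha/2-u\alpha/2)=0$, up to an arbitrarily small multiple of $u\alpha$. ∎

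### *Potential of the Plain Tails*

Let $y$ be the input to the quantizer of the center. Let $M=\sum|x_{i,j}|$ over the plain tails, and let $\sigma_p^2$ be the total rounding variance of the plain tails and the center. By (2) and (5),

$$\sigma_p^2\le4wM+|z|+|y|\le C(wM+|z|+u\hat r). \tag{10}$$

Let $X_j$ be the sum of the $j$-th states of the plain tails, with $z$ added to $X_1$. Let $Y\in\mathbb R^m$ be $X$ with the average of its coordinates subtracted. For a constant $\Lambda$ and $\pi_j=m+(m-1)+\dots+(m-j+1)$, define

$$G=G_0+\Lambda G_1,\qquad G_0=2m|z|+\sum_{\text{plain}}\pi_j|x_{i,j}|,\qquad G_1=\sqrt{\Lambda^4+\|Y\|^2}.$$

**Lemma 3.** *For a suitable constant $\Lambda$,*

$$\mathcal LG\le-c(wG+|z|)+C(w|S|+w+u\hat r). \tag{11}$$

*If $|S|\le0.9N$, then also*

$$\mathcal LG\le-cw|S|+C\big(\operatorname{dist}(y,\mathbb Z)+w+u\hat r\big). \tag{12}$$

*Proof.* In this proof $c$ and $C$ do not depend on $\Lambda$. By (5), $y=w(X_1-z)+O(u\hat r)$ and $\sum_jX_j=S+O(\hat r)$. Therefore

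$$|y-S/N|\le C\big(w\|Y\|+w|z|+u\hat r+fw|S|\big). \tag{13}$$

The rows of $W$ at plain nodes are nonnegative. The second differences of $\pi$ equal $-1$, with the conventions $\pi_0=0$ and $\pi_{m+1}=\pi_m$. So (2) and (13) give

$$\mathcal LG_0\le-wM-m|z|+2m|y|\le-wM-|z|+C(w|S|+wG_1+u\hat r).$$

Summing the update over the plain tails and the center gives $\mathbb EX'=(I-wL_m)X+O(f|z|+u\hat r)$, where $L_m$ is the Laplacian of the path on $m$ nodes. Thus $\|\mathbb EY'\|\le(1-cw)\|Y\|+C(f|z|+u\hat r)$. By Jensen's inequality,

$$\mathcal LG_1\le-cwG_1+C(w\Lambda^2+f|z|+u\hat r)+\sigma_p^2/\Lambda^2 .$$

For large $\Lambda$, these bounds and (10) yield

$$\mathcal LG\le-c(wG+|z|)+Cw|S|+C_\Lambda(w+u\hat r),$$

which is (11). Since $G\ge\Lambda\|Y\|$, inequality (13) turns this into

$$\mathcal LG\le c\Lambda\Big(\frac{|S|}{20N}-\Big|y-\frac SN\Big|\Big)+C_\Lambda(w+u\hat r)$$

when $\Lambda$ is large enough. For $|S|\le0.9N$ we have $|y-S/N|\ge|S|/(9N)-\operatorname{dist}(y,\mathbb Z)$, and (12) follows. ∎

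### *Division into Stages*

We first define a distance $\mathcal R$ to the origin of the $(S,H)$ plane that ignores $H$ when $H$ is much smaller than $|S|$. Take a constant $\eta'>0$ that is small in terms of $\varepsilon$. Choose a smooth nondecreasing $\chi$ that vanishes exactly on $(-\infty,\eta_0]$ for some $\eta_0>0$, equals one on $[\eta',\infty)$, and satisfies $|t\chi'|+|t^2\chi''|\le\eta'$. A smooth step that is slow enough in $\log t$ will do. Put

$$\mathcal R(S,H)^2=S^2+H^2\chi(H/|S|),\qquad F=\mathcal R^{-\varepsilon}.$$

The function $\mathcal R$ is homogeneous of degree one, nondecreasing in $H$, and at least $|S|$. For $H\ge0$ it is smooth away from the origin and lies between $\frac12\sqrt{S^2+H^2}$ and $\sqrt{S^2+H^2}$. The Laplacian of $F$ satisfies

$$\Delta F\ge c\,\mathcal R^{-2-\varepsilon}. \tag{14}$$

Indeed, for $H\ge\eta'|S|$ it equals $\varepsilon^2\mathcal R^{-2-\varepsilon}$. For $|S|=1$ and $0\le H\le\eta'$, the function $V=\mathcal R^2$ has $V=1+O(\eta')$, $|\nabla V|^2=4+O(\eta')$ and $\Delta V\le4+O(\eta')$. This gives $\Delta F\ge\varepsilon^2-O(\eta')$.

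Let $K$ be a large constant, chosen after all the others. The constants $c,C$ do not depend on it. For a *scale* $R_0\in[K^{20},0.6N]$, define

$$\vartheta=\max\big(n^{-1/3-\varepsilon},K^4/R_0\big),\qquad H=\vartheta G+\sum_{\text{resonant}}h(g),\qquad R=\mathcal R(S,H).$$

A *stage* of scale $R_0$ starts at a state with $R\le R_0$. It runs while the state is regular and $R_0/K^3<R<1.5R_0$. It *succeeds* if it stops with $R\le R_0/K^3$ or at an irregular state. Irregular states will be excluded at the end by Lemma 1.

While a stage runs, we have $|S|\le0.9N$, $f=o(\vartheta)$, $K\vartheta\le1$, and

$$\vartheta R\ge K,\qquad \vartheta\rho_i^{1/2+\varepsilon}\le1/K,\qquad K\vartheta w\rho_i\le\delta\rho_i+u\omega_i . \tag{15}$$

If $\vartheta=n^{-1/3-\varepsilon}$, the last two bounds follow from $\rho_i\le C\rho_*$ and $\vartheta w=o(\delta)$. If $\vartheta=K^4/R_0$, they follow from $\rho_i\le CR_0$ and $w=o(un^{-\varepsilon})$.

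Define the dissipation

$$D=\vartheta(wG+|z|)+\sum_i(\delta\rho_i+u\omega_i).$$

By (7) and (15),

$$u\sum_{\text{resonant}}\big(r+1_{\{g\ne0\}}\big)\le\frac{CD}{K\vartheta},\qquad cK\vartheta wH\le D\le CH. \tag{16}$$

Adding (8) over the resonant tails to $\vartheta$ times (11) therefore gives

$$\mathcal LH\le-cD+C\vartheta w(|S|+1). \tag{17}$$

Let $\xi=(S'-S,\,H'-\mathbb EH')$, with conditional covariance matrix $\Sigma$. Apart from its $G_1$ term, $\xi$ is a sum of independent bounded terms, each with variance at most $C$ times the rounding variance of the nodes involved. The $G_1$ term is a Lipschitz function of such a sum. Rosenthal's inequality (Appendix A) gives $\mathbb E\|\xi\|^3\le C(\sigma^2+\sigma^3)$. By (F1), (10) and (15), $\sigma^2\le CH/\vartheta\le CR^2/K$. Hence

$$\Sigma_{11}=\sigma^2,\qquad\|\Sigma\|\le C\sigma^2,\qquad \mathbb E\|\xi\|^3\le CK^{-1/2}R\sigma^2. \tag{18}$$

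Summing (9) and using (10), (15) and (16), we also get

$$\|\Sigma-\sigma^2I_2\|\le\eta\sigma^2+C_\eta D/\vartheta\le\eta\sigma^2+C_\eta DR/K. \tag{19}$$

### *Duration of a Stage*

**Lemma 4.** *The length $T$ of a stage satisfies $\mathbb ET\le C_Kn^{5/3+5\varepsilon}$.*

*Proof.* It suffices to treat $T$ truncated at an arbitrary fixed time. Write $\langle\phi\rangle=\mathbb E\sum_{t<T}\phi(x(t))$, and put

$$q=\langle\operatorname{dist}(y,\mathbb Z)\rangle+R_0/\vartheta .$$

We show in turn that a long stage makes the center noisy, that a noisy center keeps the resonant tails oscillating, and that these oscillations end the stage.

*Step 1.* Summing (17) and (12) over the stage gives

$$\langle D\rangle\le CR_0+C\vartheta w\langle|S|+1\rangle,\qquad w\langle|S|\rangle\le Cq+Cw\langle1\rangle+Cu\langle\hat r\rangle .$$

By (16) and the first inequality, the term $Cu\langle\hat r\rangle$ can be absorbed for large $K$. Moreover $wR\le w|S|+CD/\vartheta$. It follows that $w\langle R\rangle\le Cq+Cw\langle1\rangle$. Since $R\ge K$ and $|z|\le D/\vartheta$, we obtain

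$$w\langle R\rangle\le Cq,\qquad\langle|z|\rangle\le Cq. \tag{20}$$

*Step 2.* Fix a resonant tail and let $\Theta=\langle1_{\{g_{m-1}\ne g_m\}}\rangle$. The variables $z'$ and $g_1'$ are conditionally independent, so

$$\langle\operatorname{dist}(y,\mathbb Z)\rangle\le\langle1_{\{z\ne g_1\}}\rangle+1 .$$

Put $\lambda=2\log n$. For $0\le j\le m-1$, let $\mathcal C_j$ be the set of states with $g_j\ne g_{j+1}=\dots=g_m$ and $\|g\|_1\le\lambda+j$. From $\mathcal C_j$ with $j\le m-2$, the tail enters $\mathcal C_{j+1}$ with probability at least $u/2$, through a single jump at node $j+1$. It can leave $\mathcal C_{j+1}$ only through a jump, which has probability at most $Cu\lambda$. Entries exceed exits by at most one, so

$$\tfrac u2\langle1_{\mathcal C_j}\rangle\le1+Cu\lambda\langle1_{\mathcal C_{j+1}}\rangle .$$

Consequently $\sum_j\langle1_{\mathcal C_j}\rangle\le C\lambda^m(\Theta+1/u)$.

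A state with $z\ne g_1$ and $g_{m-1}=g_m$ that lies in no $\mathcal C_j$ has $\|g\|_1>\lambda$ and $r\ge\rho/2$. It therefore has $\omega\ge c\lambda$. By (8), $u\sum_i\langle\omega_i\rangle\le C(R_0+f\langle|z|\rangle)$. Averaged over the $k$ tails, the time spent in such states is thus at most $C(R_0/f+q)/\lambda$. Absorbing $Cq/\lambda$, we get

$$q\le C\lambda^m\Big(\frac{R_0}f+\frac1u+\frac uf\sum_i\Theta_i\Big). \tag{21}$$

*Step 3.* Let $\Psi(A)=(1+A^2)^{(1+\varepsilon)/2}$. This function is even and convex, with second derivative at least $c(1+|A|)^{\varepsilon-1}$. Its slope is at most $n^\varepsilon$ on the relevant range. We have $\mathbb EA'=-(1-\delta)A+O(u^2|z|)$. If $g_{m-1}\ne g_m$, then (F1) gives $\operatorname{Var}A'\ge cu(1+|A|)$. Hence

$$\mathcal L\Psi\ge cu\,1_{\{g_{m-1}\ne g_m\}}-Cn^\varepsilon\big(\delta|A|+u^2|z|\big). \tag{22}$$

At time $T$ we have $\sum_i(\Psi(A_i)-1)\le Cn^\varepsilon(R_0+k)$. Also $|A|\le|g_{m-1}-g_m|+Cu\rho$, so (F1) gives $u\sum_i|A_i|\le C\sigma^2+Cu^2R$.

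If $\zeta$ is the last increment of $S$ in the stage, then $S(T)^2\le CR_0^2+C|\zeta|^3/R_0$. By (18),

$$\langle\sigma^2\rangle\le\mathbb ES(T)^2\le CR_0^2+CK^{-1/2}\langle\sigma^2\rangle,$$

so $\langle\sigma^2\rangle\le CR_0^2$. Summing (22) over the stage and over the tails now gives

$$u\sum_i\Theta_i\le Cn^\varepsilon\big(R_0+k+\delta R_0^2/u+\delta u\langle R\rangle+ku^2\langle|z|\rangle\big).$$

Insert this into (21). By (20), the last two terms contribute $o(q)$. Therefore

$$q\le n^{2\varepsilon}\Big(\frac{R_0}f+\frac1u+\frac{\delta R_0^2}{uf}\Big).$$

Finally, (20) and $R>R_0/K^3$ give

$$\mathbb ET\le\frac{C_Kq}{wR_0}\le C_Kn^{1+2\varepsilon}\Big(\frac1f+\frac1u+\frac{\delta N}{uf}\Big)\le C_Kn^{5/3+5\varepsilon}.\qquad∎$$

### *Success Probability of a Stage*

**Lemma 5.** *A stage succeeds with probability at least $K^{-5\varepsilon}$.*

*Proof.* We show that $\tilde F=\max(\mathcal R,R_0/K^4)^{-\varepsilon}$ is a submartingale during the stage.

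If $H<\eta_0|S|/2$, put $\tilde H=\eta_0|S|$. Otherwise $H\ge cR$, and (16) and (17) give $\mathcal LH\le-c_1D$ for large $K$. In that case put $\tilde H=H-c_1D$, with $c_1$ small enough that $\tilde H\ge H/2$. In both cases $\mathbb EH'\le\tilde H$, $F(S,\tilde H)\ge F(S,H)$, and $\mathcal R(S,\tilde H)\ge R/4$.

As $\tilde F$ is nonincreasing in $H$, we have $\tilde F(S',H')\ge\tilde F((S,\tilde H)+\xi)$. The right side is at least the second-order Taylor polynomial of $F$ at $(S,\tilde H)$ minus $CR^{-3-\varepsilon}\|\xi\|^3$. For $\|\xi\|\le cR$ this is Taylor's theorem, and for larger $\xi$ it follows from $\tilde F\ge0$. By (18),

$$\mathbb E\tilde F'\ge F(S,\tilde H)+\tfrac12\operatorname{tr}\big(\Sigma\,\nabla^2F(S,\tilde H)\big)-CK^{-1/2}\sigma^2R^{-2-\varepsilon}. \tag{23}$$

On the cone $H\le\eta_0|S|$, the Hessian of $F$ is $\operatorname{diag}(\varepsilon(1+\varepsilon)|S|^{-2-\varepsilon},0)$. By continuity and (18), there is a constant $\eta_1>\eta_0$ such that the trace in (23) is at least $c\sigma^2R^{-2-\varepsilon}$ whenever $\tilde H\le\eta_1|S|$. This settles that case for large $K$.

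If $\tilde H>\eta_1|S|$, then $\partial_HF\le-cR^{-1-\varepsilon}$ between $\tilde H$ and $H$. Hence

$$F(S,\tilde H)\ge F(S,H)+cDR^{-1-\varepsilon}.$$

By (14) and (19) with a small constant $\eta$, the trace is at least $c\sigma^2R^{-2-\varepsilon}-CK^{-1}DR^{-1-\varepsilon}$. Again (23) gives $\mathbb E\tilde F'\ge\tilde F$ for large $K$.

The stage ends almost surely by Lemma 4. If $P$ is its success probability, optional stopping gives

$$R_0^{-\varepsilon}\le P\,(R_0/K^4)^{-\varepsilon}+(1.5R_0)^{-\varepsilon}.$$

Thus $P\ge(1-1.5^{-\varepsilon})K^{-4\varepsilon}\ge K^{-5\varepsilon}$. ∎

### *Completion of the Proof*

From time $t_0$ on, we divide the process into *attempts*. An attempt succeeds as soon as it meets a consensus state or an irregular state. Each attempt has three parts, and a new attempt begins whenever a part fails.

*Preparation.* Subtract an integer from all states so that $|S|\le N/2$, and run $\lceil Cn\log n\rceil$ steps. The part fails if $|S|$ exceeds $0.55N$. Until then $\sigma^2\le C\rho_*$ at regular states, so this has probability $o(1)$ by Doob's inequality.

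Initially $G\le n^2$, and (11) gives $\mathcal LG\le-cwG+Cf\rho_*$. The expectation of the final $G$, over the runs that have not stopped, is therefore at most $Cnf\rho_*$. At scale $0.6N$ we have $\vartheta=n^{-1/3-\varepsilon}$, so $\vartheta nf\rho_*=o(N)$. Also $\sum h(g)\le Ck\rho_*=o(N)$. With probability at least $1/2$, either the attempt has already succeeded or $R\le0.6N$. Otherwise the part fails.

*Descent.* Run stages at the scales $0.6N/K^j$, $j=0,1,\dots$, as long as the scale is at least $K^{20}$. Passing to the next scale multiplies $\vartheta$ by at most $K$, and hence $R$ by at most $2K$. So a stage that ends with $R\le R_0/K^3$ provides a valid start for the next one. There are at most $\log_KN$ stages. By Lemma 5, the probability that none fails is at least $N^{-5\varepsilon}$. After the last stage, $\|x\|_1\le C_K$.

*Extinction.* While $0<\|x\|_1\le C_K$, wait for the next step in which a tail node jumps or the center changes. There are three cases.

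- If $z\ne0$, then with probability at least $c_K$ the center becomes zero in one step and no other node jumps.
- If $z=0$ and some resonant tail is nonzero, a change has probability at most $C_Ku$ per step. By (F3), a single jump that reduces $\|x\|_1$ has probability at least $cu$.
- Otherwise a change has probability at most $C_Kw$ per step. Among the nodes of largest modulus, one nearest to the center jumps toward zero with probability at least $w$.

In each case the next change comes after $O(n)$ expected steps and reduces $\|x\|_1$ with probability at least $c_K$. The part fails if it does not. So the state reaches $0$ with probability at least $c_K$.

Given the past, an attempt thus succeeds with probability at least $c_Kn^{-5\varepsilon}$. By Lemma 4 its expected length is at most $C_Kn^{5/3+5\varepsilon}\log n$. The expected time from $t_0$ to the first success is at most $T_*=n^{5/3+11\varepsilon}$.

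By Lemma 1, an irregular state occurs in $[t_0,t_0+4T_*]$ with probability $o(1)$. Markov's inequality gives $\mathbb P(\tau>t_0+4T_*)\le1/2$. At that time the range is at most $n^3$, so we can repeat the argument with $L=n^3$. Hence $\mathbb E\tau\le t_0+CT_*$, which proves Theorem 1. ∎

## VI. OTHER WEIGHTING METHODS UNDER QUANTIZATION

### *Nonnegative Weights*

*Proof of Theorem 2.* For binary states and nonnegative $W$, iteration (1) lets each node copy an independently chosen node, with probabilities given by its row of $W$. Choose two independent uniform nodes at time $t$ and trace their values backward. Until they meet, the two paths are independent stationary walks with transition matrix $W$. If they do not meet, the two values differ with probability $1/2$.

To meet, the walks must be in a common tail or both at the center. Initially this has probability at most $m/N$. At a later step, both are at the center with probability $1/N^2$. The probability that one steps from the center into a tail then occupied by the other is at most $2m/N^2$. Therefore

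$$\mathbb P(\tau>t)\ge\frac12\Big(1-\frac mN-\frac{3mt}{N^2}\Big)\ge\frac14\qquad\text{for }0\le t\le\frac{N^2}{12m}.$$

Summing over $t$ gives $\mathbb E\tau\ge N^2/(48m)\ge mn^2/48$. ∎

### *SLEM-Optimal Weights*

*Proof of Theorem 3.* Notation in this proof is local, and constants may depend on $m$ and $p$. Let $w=2/(n+2)$ and $X=\sum_ix_{i,1}$. The input of the center is $-(1-2w)z+wX$, and that of node $(i,1)$ is

$$\tfrac12(x_{i,1}+x_{i,2})+w(z-x_{i,1}).$$

A tail is *kicked* if the last term changes the result of rounding. This has probability at most $w|z-x_{i,1}|$. The *spread* of a tail is the range of its states, and the tail is *flat* if its spread is zero. Without a kick, the states of a tail stay in the interval they span.

*Typical states.* By [1, eq. (5)], SLEM equals $\cos\theta$, where $\theta$ is the least positive root of $n\tan(m\theta)\tan(\theta/2)=2$. Thus $1-\mathrm{SLEM}\sim2/(mn)$. By (3), with probability $1-o(1)$ all states stay within $\sqrt n\log n$ of their current mean up to time $n^p$. While this holds, a kick changes one state by one. It can occur only at an *exposed* step, meaning that the variable $U$ of the first node is within $n^{-0.49}$ of $0$, $1/2$ or $1$.

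A *flush* is a run of $2m$ unexposed steps in which all variables $U$ of the tail are below $1/2$. During a flush all roundings are downward. The $2m$-th power of the averaging matrix of the isolated tail has positive entries, so a flush reduces any positive spread.

Put $\ell=\lceil\log^2n\rceil$. With probability $1-o(1)$, for every tail, every window of $\ell$ steps before time $n^p$ contains at most $C$ exposed steps and at least $c\ell$ disjoint flushes. If the spread starts such a window bounded by $C+1$, some unexposed stretch contains enough flushes to flatten the tail. By induction, the spread at any time $t\ge\ell$ is at most the number of exposed steps among the last $\ell$.

Call a state *good* if all entries are within $\sqrt n\log n$ of the mean, every spread is at most $C$, and the spreads sum to at most $n^{0.6}$. By Chernoff's bound, with probability $1-o(1)$ all states at times in $[\ell,n^p]$ are good. Also with probability $1-o(1)$, at least $cn$ tails stay flat at $0$ and at least $cn$ stay flat at $1$ until time $\ell$.

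*Reduction to a claim.* The mean moves by at most one per step, so only $O(n^p)$ consensus values are possible by time $n^p$. Fix one and translate it to $0$. Call a tail *strict* if its states are all positive or all negative. Let $V$ be the number of strict tails, and let $\kappa=n^{0.01}$. A tail stops being strict only through a kick. Let $\mathcal G$ be the set of good states with $V\le2\kappa$. In $\mathcal G$ at least $n/2$ tails are zero, all entries have modulus at most $2\sqrt n\log n$, and $|X|\le2n^{0.6}$.

*Claim. From any state of $\mathcal G$ with $V\ge\kappa/2$, the process leaves $\mathcal G$ before $V$ has fallen by $\kappa^{0.7}$, with probability at least $c$.*

Among any $2\kappa$ given tails, more than $\log n$ are exposed in one step with probability $n^{-\omega(1)}$. Apart from events of this probability, a run through good states to consensus at $0$ must therefore pass from $V\ge\kappa$ to $V<\kappa/2$ inside $\mathcal G$, with $V$ falling by at most $\log n$ per step. By the claim and the strong Markov property, such a passage from a given starting time has probability at most $(1-c)^{c\kappa^{0.3}}$. A union bound over starting times and consensus values proves the theorem.

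*Proof of the claim when $z\ne0$.* Consider the next $n^{0.1}$ steps. Inside $\mathcal G$, the input of the center is within $O(n^{-0.4})$ of $-z$. So with probability $1-o(1)$, until $\mathcal G$ is left, the center alternates between $z$ and $-z$ and none of the initially strict tails is exposed.

Tails driven by this alternating sequence are independent. The first node of a zero tail becomes $\pm1$ with probability at least $w$ per step. With probability at least $c$ this value then fills the tail in $m-1$ steps and stays. Each zero tail is thus strict at the end with probability at least $cn^{-0.9}$. With probability $1-o(1)$ this produces at least $cn^{0.1}>2\kappa$ strict tails, so $\mathcal G$ is left. This case does not use the lower bound on $V$.

*Proof of the claim when $z=0$.* By the previous case, it suffices to show that with probability at least $c$ the center leaves $0$, or $\mathcal G$ is left, before $V$ falls by $\kappa^{0.7}/2$. Until the center moves, the tails evolve as if it were held at $0$.

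At most $n^{0.6}$ tails are nonzero but not strict, and their entries are bounded by $C$. So with probability $1-o(1)$ no tail is kicked during the next $\ell$ steps, and all tails become flat. Unless $\mathcal G$ has been left, the sum $M$ of the moduli of their levels then lies in $[\kappa/2,n^{0.52}]$.

A flat tail at level $b$ is kicked with probability $w|b|$ per step. The kick starts an *episode*, during which the tail is a voter model with two values. The episode moves the level one unit toward zero with probability $1/m$ and otherwise restores it. It lasts more than $\ell$ steps with probability $n^{-\omega(1)}$. Consider the first $J=\lceil M^{2/3}\rceil$ episodes. The probability that a further kick overlaps one of them is $O(JwM\ell)=o(1)$, so we may treat them as successive.

Between episodes, let $\tilde M\in[M/2,M]$ be the current sum of the moduli. An episode changes $X$ by $\pm1$ with probability $1/m$, and its mean change is $-X/(m\tilde M)$. While $|X|\le M^{1/3}$, the drift of $X^2$ is at least $1/(2m)$ per episode, and the total drift of $X$ over $J$ episodes is $O(1)$. By optional stopping and Doob's inequality, with probability at least $c$ we have $|X|\ge cM^{1/3}$ before each of at least $cJ$ episodes.

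Before each episode, the center leaves $0$ with probability at least $c|X|/M$. Since $J\cdot M^{1/3}/M\ge1$, it leaves $0$ with overall probability at least $c$.

Only episodes at levels $\pm1$ can lower $V$. Their expected number is at most $4\kappa J/M\le C\kappa^{2/3}$. By Markov's inequality, there are fewer than $\kappa^{0.7}/2$ of them with probability $1-o(1)$. This proves the claim and Theorem 3. ∎

## VII. CONCLUSION

On large symmetric stars with fixed tail length $m\ge3$ and a non-saturating probabilistic quantizer, minimizing SLEM and minimizing the time to exact consensus call for different weights. From random binary data, the SLEM-optimal weights are superpolynomially slow and nonnegative weights need quadratic time. A few slightly negative self-weights bring the exponent arbitrarily close to $5/3$.

These results are asymptotic and say nothing about networks as small as those simulated in [1]. We have not determined the best exponent, which by Remark 2 lies between $1$ and $5/3$. It also remains open whether a polynomial gain over nonnegative weights is possible for $m\le2$, or with the same weights on all tails.

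## APPENDIX A
### TWO INEQUALITIES

*Azuma's inequality* [14]. If $\xi_j$ are martingale differences with $|\xi_j|\le b_j$, then

$$\mathbb P\Big(\Big|\sum_j\xi_j\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_jb_j^2}\Big).$$

*Rosenthal's inequality* [15]. There is an absolute constant $C$ such that independent real variables $\xi_j$ with mean zero satisfy

$$\mathbb E\Big|\sum_j\xi_j\Big|^3\le C\sum_j\mathbb E|\xi_j|^3+C\Big(\sum_j\mathbb E\xi_j^2\Big)^{3/2}.$$

## REFERENCES

[1] S. Jafarizadeh and A. Jamalipour, "Weight optimization for distributed average consensus algorithm in symmetric, CCS & KCS star networks," arXiv:1001.4278, 2010.

[2] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, 2004.

[3] T. C. Aysal, M. J. Coates, and M. G. Rabbat, "Distributed average consensus with dithered quantization," *IEEE Trans. Signal Processing*, vol. 56, 2008.

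[4] S. Boyd, P. Diaconis, P. Parrilo, and L. Xiao, "Fastest mixing Markov chain on graphs with symmetries," *SIAM J. Optimization*, vol. 20, 2009.

[5] S. Jafarizadeh and A. Jamalipour, "A solution to fastest distributed consensus problem for generic star & K-cored star networks," arXiv:1201.4480, 2012.

[6] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, 2007.

[7] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[8] S. R. Etesami and T. Başar, "Convergence time for unbiased quantized consensus over static and dynamic networks," arXiv:1403.4109, 2014.

[9] P. Berenbrink, C. Cooper, T. Götte, L. Hintze, and T. Radzik, "Discrete incremental voting: New bounds for general graphs and expanders," arXiv:2606.06381, 2026.

[10] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Annals of Probability*, vol. 3, 1975.

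[11] Y. Hassin and D. Peleg, "Distributed probabilistic polling and applications to proportionate agreement," *Information and Computation*, vol. 171, 2001.

[12] N. Kim and S. Park, "On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives," arXiv:2612.06845, 2026.

[13] M. Menshikov, S. Popov, and A. Wade, *Non-homogeneous Random Walks: Lyapunov Function Methods for Near-Critical Stochastic Systems*. Cambridge University Press, 2017.

[14] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Mathematical Journal*, vol. 19, 1967.

[15] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel Journal of Mathematics*, vol. 8, 1970.
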